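\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\oc}{\overline{c}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Recoverable robust shortest path problem in acyclic digraphs under interval uncertainty: a short proof of polynomial solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the recoverable robust shortest path problem, a path is chosen in advance, and at most $k$ arc changes are allowed once the uncertain costs are known. Jackiewicz, Kasperski and Zieli\'nski proved that, under interval uncertainty without a budget, the problem is polynomially solvable in acyclic multidigraphs $G=(V,A)$. Their bounds are $O(|V|^2|A|k^2)$ for the arc inclusion and arc exclusion neighborhoods and $O(|V|^2|A|k^3)$ for the arc symmetric difference neighborhood. A short proof of this theorem is given here. It handles the three neighborhoods at once by a single ordinary shortest path computation, and it improves the running time to $O(|V||A|k)$. For the same uncertainty model, their bound for layered multidigraphs is also recovered, and their bound for arc series-parallel multidigraphs is lowered to $O(|A|k)$.
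\end{abstract}

\section{Introduction}

Recoverable robustness, due to Liebchen et al.~\cite{LLMS09}, models decisions that can be partly revised. A solution is bought at known costs, and a nearby solution is selected after the second-stage costs have been observed. When these costs vary independently in intervals, the worst case is attained at the upper endpoints. The task is then to find two similar solutions, each priced by its own cost function.

For matroid bases this task is polynomially solvable~\cite{LPT22}. For paths in general digraphs it is strongly NP-hard, whether one limits the number of added arcs~\cite{B12}, of removed arcs~\cite{SAO09}, or their sum~\cite{NO13}. B\"using~\cite{B12} outlined a polynomial algorithm for the first variant in arc series-parallel digraphs. The acyclic case was settled by Jackiewicz, Kasperski and Zieli\'nski, for the first variant in~\cite{JKZ23} and for all three in~\cite[Theorem~7]{JKZ24}.

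Their proof, the only earlier one known to us, cuts the two paths at their common nodes. For every pair of nodes it solves a family of shortest path problems with a limit on the number of arcs, and it records the answers as shortcut arcs. It then shows that the pieces of any solution can be replaced by shortcuts, and it solves one more constrained shortest path problem in the graph of shortcuts. The construction is made for layered graphs and then adapted to each variant in turn~\cite[Lemmas~3--6]{JKZ24}.

In this paper we show that the cutting, the constrained subproblems, the replacement argument and the case distinction can all be omitted. Two tokens trace the two paths. A token that crosses an arc alone is charged for it against the recovery parameter, while two tokens that cross it together are not. In an acyclic graph, two paths meet their common arcs in the same order, so the tokens can cross all of them together. Since the charge is made arc by arc, no subpath has to be optimized in advance, and what remains is an ordinary shortest path problem.

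The ingredients are classical. Moving tokens through an acyclic digraph is the method of Perl and Shiloach~\cite{PS78} and of Fortune, Hopcroft and Wyllie~\cite{FHW80} for disjoint paths. Related dynamic programs for paths that may share arcs appear in~\cite{BBK22,KMMV25}. The closest is that of Kakimura et al.~\cite[Theorem~3.1]{KMMV25}, in which several tokens cross an arc in one move. Our three moves resemble deletion, insertion and match in the computation of edit distance~\cite{WF74}, and our counter is the usual device for constrained shortest paths (see, e.g.,~\cite{AMO93}). Our contribution is to observe that these ideas give the theorem of~\cite{JKZ24} directly, with a better running time.

Section~\ref{secdef} states the problem. The whole proof of the main theorem is in Section~\ref{secgen}. Sections~\ref{seclay} and~\ref{secasp}, on which it does not depend, cover the two special classes of acyclic multidigraphs studied in~\cite{JKZ24}.

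\section{Recoverable robust shortest path problem}
\label{secdef}

Let $G=(V,A)$ be an acyclic multidigraph with distinct nodes $s$ and $t$, and let $\Phi\neq\emptyset$ be the set of its simple $s$-$t$ paths. Paths are viewed as sets of arcs, and parallel arcs are different elements. Isolated nodes are discarded, so $|V|\leq 2|A|$. Each arc~$e$ has a first-stage cost $C_e$ and an interval $[\hat{c}_e,\oc_e]$ of possible second-stage costs. Costs may have any sign. The \emph{scenario set} is $\mathcal{U}=\prod_{e\in A}[\hat{c}_e,\oc_e]$. For a cost vector $c$ and a path $X$ we write $c(X)=\sum_{e\in X}c_e$.

Given an integer \emph{recovery parameter} $k\geq 1$, the \emph{neighborhood} of $X\in\Phi$ is
\[
\Phi(X,k)=\{Y\in\Phi\,:\,\delta(X,Y)\leq k\},\qquad\text{where}\quad \delta(X,Y)=\alpha|X\setminus Y|+\beta|Y\setminus X|.
\]
The choices $(\alpha,\beta)=(0,1)$, $(1,0)$ and $(1,1)$ give, in this order, the \emph{arc inclusion}, \emph{arc exclusion} and \emph{arc symmetric difference} neighborhoods $\Phi^{\mathrm{incl}}(X,k)$, $\Phi^{\mathrm{excl}}(X,k)$ and $\Phi^{\mathrm{sym}}(X,k)$. We fix any one of them. The \emph{recoverable robust shortest path problem} is
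\[
\textsc{Rec Rob SP}:\;\min_{X\in\Phi}\Big(C(X)+\max_{c\in\mathcal{U}}\min_{Y\in\Phi(X,k)}c(Y)\Big).
\]
As in~\cite{JKZ24}, we leave out $k=0$, which is the shortest path problem for the costs $C_e+\oc_e$.

Additions and comparisons of costs take unit time. The main proof uses only the following textbook facts~\cite{AMO93}. The nodes of an acyclic multidigraph can be numbered so that $i<j$ for every arc $(i,j)$. In such a graph, shortest paths from one node to all others can be found, for arbitrary costs, in time linear in the number of nodes and arcs. We assume that $V$ is numbered in this way.

\section{The \textsc{Rec Rob SP} problem in acyclic multidigraphs}

The inner minimum in \textsc{Rec Rob SP} is nondecreasing in every $c_e$, so $\oc$ is a worst scenario for every~$X$. Hence, as noted in~\cite{B12,JKZ24}, it suffices to solve
\[
\textsc{Rec SP}:\;\min\{C(X)+\oc(Y)\,:\,X,Y\in\Phi,\ \delta(X,Y)\leq k\}.
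\]
Table~\ref{tab1} compares the bounds proved below with the earlier ones.

\begin{table}[ht]
\centering
\small
\caption{Running times for \textsc{Rec SP}.}
\label{tab1}
\medskip
\begin{tabular}{l|l|l|l}
\hline
 & \multicolumn{2}{c|}{Jackiewicz et al.~\cite{JKZ24}} & This paper\\
\cline{2-4}
Multidigraph & $\Phi^{\mathrm{incl}}$, $\Phi^{\mathrm{excl}}$ & $\Phi^{\mathrm{sym}}$ & all three neighborhoods\\
\hline\hline
General acyclic & $O(|V|^2|A|k^2)$ & $O(|V|^2|A|k^3)$ & $O(|V||A|k)$\\
Layered & $O(|V||A|+|V|^2k)$ & $O(|V||A|+|V|^2k)$ & $O(|V||A|+|V|^2k)$\\
Arc series-parallel & $O(|A|k^2)$ & $O(|A|k^2)$ & $O(|A|k)$\\
\hline
\end{tabular}
\end{table}

\subsection{General acyclic multidigraphs}
\label{secgen}

Define a multidigraph $G'$ on the node set $V\times V\times\{0,\dots,k\}$. A node $(u,v,l)$ means that the first token is at $u$, the second token is at $v$, and a counter shows $l$. For every arc $e=(i,j)\in A$, the graph $G'$ has the following arcs, called \emph{moves} along $e$:
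\begin{align}
(i,v,l)&\to(j,v,l+\alpha) &&\text{of cost } C_e &&\text{(first token alone)},\label{mx}\\
(u,i,l)&\to(u,j,l+\beta) &&\text{of cost } \oc_e &&\text{(second token alone)},\label{my}\\
(i,i,l)&\to(j,j,l) &&\text{of cost } C_e+\oc_e &&\text{(both tokens together)}.\label{mxy}
\end{align}
Here $u$, $v$ and $l$ take all values for which both ends are nodes of $G'$. A \emph{route} is a path in $G'$ from $(s,s,0)$ to one of the nodes $(t,t,l)$, $0\leq l\leq k$.

\begin{lem}
\label{lemroute}
Let $G$ be acyclic and $z\in\mathbb{R}$. Then \textsc{Rec SP} has a feasible solution of cost $z$ if and only if $G'$ has a route of cost $z$.
\end{lem}
\begin{proof}
($\Rightarrow$) Let $(X,Y)$ be feasible. List the arcs of $X\cup Y$ in nondecreasing order of their tails. Starting from $(s,s,0)$, make one move along each listed arc $e$: use~\eqref{mx} if $e\in X\setminus Y$, use~\eqref{my} if $e\in Y\setminus X$, and use~\eqref{mxy} if $e\in X\cap Y$. Tails strictly increase along a path, so the list contains the arcs of $X$ in their order on $X$, and likewise for $Y$. Thus, when $e$ comes up, each token that has to cross $e$ stands at its tail. The counter never decreases and ends at $\delta(X,Y)\leq k$. Hence all these moves exist, and they form a route of cost $C(X)+\oc(Y)$.

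($\Leftarrow$) Along a route ending at $(t,t,l)$, the two tokens trace $s$-$t$ walks $X$ and $Y$. Since $G$ is acyclic, these walks are simple paths, and the route costs $C(X)+\oc(Y)$. Each arc of $X\setminus Y$ is crossed in a move~\eqref{mx}, which adds $\alpha$ to the counter. Each arc of $Y\setminus X$ is crossed in a move~\eqref{my}, which adds $\beta$. No move lowers the counter, so $\delta(X,Y)\leq l\leq k$.
\end{proof}

\begin{thm}
\label{thmmain}
For each of the neighborhoods $\Phi^{\mathrm{incl}}(X,k)$, $\Phi^{\mathrm{excl}}(X,k)$ and $\Phi^{\mathrm{sym}}(X,k)$, an optimal solution to \textsc{Rec SP}, and hence to \textsc{Rec Rob SP} under $\mathcal{U}$, in an acyclic multidigraph $G=(V,A)$ can be found in $O(|V||A|k)$ time.
\end{thm}
\begin{proof}
Every move increases the sum of the two token positions, so $G'$ is acyclic. It has $|V|^2(k+1)$ nodes and at most $(2|V|+1)|A|(k+1)$ arcs. Building $G'$ and computing shortest paths from $(s,s,0)$ therefore gives a cheapest route in $O(|V||A|k)$ time. By Lemma~\ref{lemroute} and its proof, the paths traced by the tokens along this route form an optimal solution.
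\end{proof}

\subsection{Layered multidigraphs}
\label{seclay}

The multidigraph $G$ is \emph{layered} if there are integers $h(v)$, $v\in V$, such that $h(j)=h(i)+1$ for every arc $(i,j)$. In this case we need only the nodes of $G'$ at which the tokens stand together. This yields essentially the algorithm of~\cite[Section~3.2.1]{JKZ24}.

\begin{thm}
For each of the three neighborhoods, an optimal solution to \textsc{Rec SP} in a layered multidigraph can be found in $O(|V||A|+|V|^2k)$ time.
\end{thm}
\begin{proof}
For $j\neq i$ reachable from $i$, let $D_{ij}$ be the sum of the $i$-$j$ distances under $C$ and under~$\oc$, and let $\tau_{ij}=(\alpha+\beta)(h(j)-h(i))$. In a route, a maximal run of moves~\eqref{mx} and~\eqref{my} begins with both tokens at some node $i$ and ends with both at some node $j$. Each token moves $h(j)-h(i)$ times, so the run adds exactly $\tau_{ij}$ to the counter. Its cost is at least $D_{ij}$. Conversely, if $l+\tau_{ij}\leq k$, then sending the tokens one after the other along their shortest paths leads from $(i,i,l)$ to $(j,j,l+\tau_{ij})$ at cost $D_{ij}$.

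We may therefore keep only the nodes $(i,i,l)$ and replace the moves~\eqref{mx} and~\eqref{my} by arcs $(i,i,l)\to(j,j,l+\tau_{ij})$ of cost $D_{ij}$. For the moves~\eqref{mxy} we use, among parallel arcs of $G$, only one that minimizes $C_e+\oc_e$. The cost of a cheapest route is unchanged, and the new acyclic graph has size $O(|V|^2k)$. All the distances and the corresponding paths come from $2|V|$ shortest path computations in $G$, which take $O(|V||A|)$ time in total.
\end{proof}

\subsection{Arc series-parallel multidigraphs}
\label{secasp}

An \emph{arc series-parallel} multidigraph is a single arc or a composition of two smaller such graphs $H_1$ and $H_2$. A \emph{series} composition merges the sink of $H_1$ with the source of $H_2$. A \emph{parallel} composition merges the two sources and also the two sinks. A binary tree of compositions producing $G$, whose leaves are the arcs, can be found in $O(|A|)$ time~\cite{VTL82}. We write the recursions of~\cite{B12} and~\cite[Section~3.2.3]{JKZ24} in one form for all neighborhoods. The factor $k$ is saved by a counting argument that is folklore for knapsack-type recursions on trees.

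\begin{thm}
For each of the three neighborhoods, an optimal solution to \textsc{Rec SP} in an arc series-parallel multidigraph with source $s$ and sink $t$ can be found in $O(|A|k)$ time.
\end{thm}
\begin{proof}
For a subgraph $H$ in the tree and $0\leq l\leq k$, put
\begin{gather*}
P[l]=\min\{C(X):\alpha|X|=l\},\qquad Q[l]=\min\{\oc(Y):\beta|Y|=l\},\\
R[l]=\min\{C(X)+\oc(Y):\delta(X,Y)=l\},
\end{gather*}
where $X$ and $Y$ range over the source-sink paths of $H$ and $\min\emptyset=+\infty$. For a single arc $e$, the only finite entries are $P[\alpha]=C_e$, $Q[\beta]=\oc_e$ and $R[0]=C_e+\oc_e$. Write $(P*Q)[l]=\min_{a+b=l}(P[a]+Q[b])$. If $H$ is composed of $H_1$ and $H_2$, then, with entrywise minima,
\[
\begin{array}{llll}
\text{series:} & P=P_1*P_2, & Q=Q_1*Q_2, & R=R_1*R_2,\\[2pt]
\text{parallel:} & P=\min\{P_1,P_2\}, & Q=\min\{Q_1,Q_2\}, & R=\min\{R_1,R_2,P_1*Q_2,P_2*Q_1\}.
\end{array}
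\]
Indeed, in the series case the paths of $H$ are the concatenations of a path of $H_1$ and a path of~$H_2$, and costs, cardinalities and $\delta$ add over the two parts. In the parallel case each path lies in one part. If $X$ and $Y$ lie in different parts, they share no arc, so $\delta(X,Y)=\alpha|X|+\beta|Y|$. The optimal value is $\min_l R[l]$ at the root, and optimal paths are obtained by tracing back the minimizers.

Let $H_r$ have $m_r$ arcs and put $k_r=\min\{k,m_r\}$, $r=1,2$. The entries for $H_r$ with $l>m_r$ are infinite and need not be stored, so the composition takes $O(k_1k_2)$ time. Number the leaves of the tree from left to right. Assign to this composition the $k_1k_2$ pairs formed by one of the last $k_1$ leaves of its left subtree and one of the first $k_2$ leaves of its right subtree. A pair can be assigned only to its lowest common ancestor, and its two numbers differ by less than $2k$. Hence the products $k_1k_2$ sum to at most $2k|A|$.
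\end{proof}

\section{Conclusion}

Under interval uncertainty without a budget, the recoverable robust shortest path problem in an acyclic multidigraph is an ordinary shortest path problem in a graph of size $O(|V||A|k)$. The neighborhood determines only the two increments of the counter. Lemma~\ref{lemroute} also shows the role of acyclicity: it lets two paths be traversed in a common order, and it makes every walk simple. We have not revisited the hardness results of~\cite{JKZ24} or its results on budgeted uncertainty. We leave open whether the bound $O(|V||A|+|V|^2k)$ extends from layered to all acyclic multidigraphs.

\end{document}
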